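\documentclass[a4paper,onecolumn,10pt]{article}
\usepackage[hmargin=2.3cm,vmargin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bbm,braket}

\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbbm 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\fe}{\mathfrak e}
\newcommand{\oP}{\overline P}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
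\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Is private information universally achievable?\\
A sharp inequality for compound isometric broadcast channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}
The capacity formulas for compound quantum broadcast channels with confidential messages subtract the information of the best eavesdropper from that of the worst receiver, although the two may belong to different channel states. We ask whether both can be evaluated in the same state when every channel is an isometry, so that the eavesdropper holds the whole environment. Let $P$ be the largest confidential rate at common or public rate $R$, and let $Q$ and $\oP$ be the regularized worst-case coherent and private information at that rate. For every set of isometries with input dimension $d$ we prove
\[
Q\le P\le\oP\qquad\text{and}\qquad 3\oP\le Q+P+\log d-R .
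\]
After division by $\log d$ and passage to the closure, there is no other constraint on these four nonnegative numbers, even with only two channel states. In particular, $P$ can be arbitrarily small while $\oP$ is close to $\frac13\log d$, and the constant $\frac13$ is optimal. We also construct two-state isometric channels whose confidential capacity is exactly zero, although one input ensemble has private information $(\frac14-o(1))\log d$ in both states. For sets of degradable channels the three rates agree.

\section{Introduction}
A code for a compound channel has to work for all members of a given set of memoryless channels. Boche, Jan\ss en and Saeedinaeeni \cite{BJS} determined the capacity regions of the compound quantum broadcast channel for a confidential message sent together with a common message (BCC) or a public message (TPC). Their bound on the confidential rate has the form
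\begin{equation}\label{eq:decoupled}
\inf_{s}I(Y;B|U,\omega_s)-\sup_{s}I(Y;E|U,\omega_s),
\end{equation}
where $s$ is the channel state and $B$, $E$ are the outputs of the receiver Bob and the eavesdropper Eve. The same form occurs for classical and quantum compound wiretap channels \cite{LKPS,BBS,BCCD}. Likewise, the universal private codes of Datta and Hsieh \cite{DH} need separate bounds on the two mutual informations. If the state is known, only their difference matters \cite{Dev,CWY}. The natural benchmark for (\ref{eq:decoupled}) is therefore the worst-case private information
\begin{equation}\label{eq:coupled}
\inf_{s}\big[I(Y;B|U,\omega_s)-I(Y;E|U,\omega_s)\big].
\end{equation}

For general channels, (\ref{eq:coupled}) is not achievable. Eve may receive in one state exactly what Bob receives in another, and then no message is both decodable and secret. It is noted in \cite{BJS} that the broadcast channel is traditionally taken to be a Stinespring isometry, and that the proofs there do not need this assumption. We ask what the assumption buys. \emph{For isometric channels, can (\ref{eq:decoupled}) be replaced by (\ref{eq:coupled}) in the multi-letter capacity formulas?}

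There are two reasons to expect so. First, the obstruction just described disappears. If Eve in state $t$ can simulate Bob in state $s$, then uniqueness of Stinespring dilations shows that Eve in state $s$ can simulate Bob in state $t$. The two private informations then have a nonpositive sum, so (\ref{eq:coupled}) is nonpositive as well. Second, the analogous statement holds for quantum information. The quantum capacity of a compound channel is the regularization of $\max_\rho\inf_s[S(B)-S(E)]$, with a single infimum \cite{BBN}. The same is true in the presence of a public message \cite{BJS2}.

We show that the answer is positive for degradable channels and negative in general, and we determine the possible size of the gap. Our inequality $3\oP\le Q+P+\log d-R$ reduces, for one known channel and $R=0$, to the bound $P\le\frac12(Q+\log d)$ of Leung, Li, Smith and Smolin \cite{LLSS}. We show that it is sharp along the whole trade-off between the four rates. Our examples use controlled random unitaries announced to both receivers, a device from \cite{LWZG,SS,LLSS}. To our knowledge, the gap between (\ref{eq:decoupled}) and (\ref{eq:coupled}) has not been studied for isometric channels before.

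The examples that prove sharpness have arbitrarily small confidential capacity. To make it exactly zero, we must compare Bob in one state with Eve in the other at every block length, and we have just seen that a simulation is impossible. Several comparisons beyond simulation were found recently for single channels. Zhu and Wang \cite{ZW1} let Eve estimate Bob's observables with no larger second moment, uniformly over quantum reference systems. In \cite{ZW2} they let Eve simulate the transpose of Bob's output, and obtained superactivation of the private capacity (see also \cite{UHE}). Hirche \cite{Hir} relates both to binary estimation. Wu \cite{Wu} certifies zero \emph{quantum} capacity by an auxiliary operator with positive partial transpose that lies below the Choi operator tensored with an identity. We combine the estimators of \cite{ZW1} with an auxiliary operator of Wu's kind. The additional step is to make its partial transpose dominate that of Eve's second moment operator. This gives a comparison at all block lengths from one Hilbert--Schmidt norm estimate (Lemma \ref{lem:comparison}), without any assumption on the partial transpose of Bob's channel.

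Section \ref{sec:notation} fixes notation and Section \ref{sec:results} states the results. The inner bounds are proved in Section \ref{sec:coding}. Section \ref{sec:outer} proves matching outer bounds for a family of two-state channels, and Section \ref{sec:zero} treats exactly vanishing capacity. Standard facts and the proof of Lemma \ref{lem:comparison} are in the appendices.

\section{Notation and conventions}\label{sec:notation}
Hilbert spaces are complex and finite dimensional, alphabets are finite, and logarithms have base two. We write $[k]=\{1,\dots,k\}$ and $a^+=\max\{a,0\}$. The operators on $\cH$ form the space $\cL(\cH)$, with trace norm $\|\cdot\|_1$ and Hilbert--Schmidt norm $\|\cdot\|_2$. The adjoint of an operator $X$ is $X^*$, and the Hilbert--Schmidt adjoint of a linear map $\Phi$ is $\Phi^\dagger$. A channel is a completely positive trace preserving map. The letter $\pi$ denotes a maximally mixed state, with a subscript giving the system or its dimension.

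We use $S(\cdot)$, $I(\cdot\,;\cdot)$ and $D(\cdot\|\cdot)$ for von Neumann entropy, mutual information and relative entropy. The second argument of $D$ need not be normalized. Basic entropy inequalities are used as in \cite{Wilde}.

A broadcast channel $\cN:\cL(\cH_A)\to\cL(\cH_B\otimes\cH_E)$ has marginals $\cN_B$ and $\cN_E$. It is \emph{isometric} if $\cN(\rho)=V\rho V^*$ for an isometry $V$. Its coherent information is then
\[
I_c(\rho,\cN):=S(\cN_B(\rho))-S(\cN_E(\rho))=-S(A'|B),
\]
where $A'$ purifies $\rho$. It is \emph{degradable} if, in addition, $\cN_E$ is $\cN_B$ followed by some channel.

\section{Basic definitions and main results}\label{sec:results}
Let $\cJ=\{\cN_s\}_{s\in S}$ be a set of broadcast channels with common input and output spaces, and let $d:=\dim\cH_A\ge2$. The set $S$ may be infinite. We call $\cJ$ isometric if all its members are.

\begin{definition}[Codes and capacity regions \cite{BJS}]
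An $(n,M_0,M_c)$ TPC code consists of states $\rho_{m_0m_c}$ on $\cH_A^{\otimes n}$, indexed by $[M_0]\times[M_c]$, and a POVM with which Bob decodes $(m_0,m_c)$. A BCC code also has a POVM with which Eve decodes $m_0$. Messages are uniformly distributed, and $M_0,M_c$ also denote the corresponding random variables. A pair $(R,R_c)$ of nonnegative numbers is achievable if there are codes, one for each $n$, whose rates have lower limits at least $R$ and $R_c$, and whose average errors and leakage $I(M_c;E^n|M_0)$ tend to zero uniformly in $s$. The capacity region is the set of achievable pairs.
\end{definition}

An $l$-letter ensemble $\fe=\{p(u,y),\rho_{uy}\}$ consists of a probability distribution and states on $\cH_A^{\otimes l}$. It defines the states
\[
\omega_s:=\sum_{u,y}p(u,y)\proj{u,y}\otimes\cN_s^{\otimes l}(\rho_{uy}).
\]
All results below hold for both scenarios, which differ only in the quantity
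\[
\beta(\fe):=\begin{cases}\inf_s\min\{I(U;B,\omega_s),I(U;E,\omega_s)\}&\text{(BCC)},\\
\inf_sI(U;B,\omega_s)&\text{(TPC)}.\end{cases}
\]
We compare three expressions for the confidential rate:
\begin{align*}
f_Q(\fe)&:=\inf_s\big[S(B|U,\omega_s)-S(E|U,\omega_s)\big],\\
f_P(\fe)&:=\inf_sI(Y;B|U,\omega_s)-\sup_sI(Y;E|U,\omega_s),\\
f_{\oP}(\fe)&:=\inf_s\big[I(Y;B|U,\omega_s)-I(Y;E|U,\omega_s)\big].
\end{align*}

\begin{definition}
For $F\in\{Q,P,\oP\}$ let
\[
C^F[\cJ]:=\cl\bigg(\bigcup_{l=1}^\infty\bigcup_{\fe}\frac1l\Big([0,\beta(\fe)]\times[0,f_F(\fe)^+]\Big)\bigg),
\]
where $\fe$ runs over the $l$-letter ensembles. These three compact sets have the same projection $[0,R_{\max}]$ on the first axis. For $R$ in this interval put $F(R):=\max\{R_c:(R,R_c)\in C^F[\cJ]\}$.
\end{definition}

\begin{theorem}[\cite{BJS}]\label{thm:known}
In both scenarios, the capacity region of $\cJ$ is $C^P[\cJ]$.
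\end{theorem}
Achievability is obtained by applying Theorems 3 and 7 of \cite{BJS} to the channels $(u,y)\mapsto\cN_s^{\otimes l}(\rho_{uy})$. The positive part does no harm, because $Y$ can be taken constant. The converse is Fano's inequality and the Holevo bound in each state, with $U=M_0$ and $Y=M_c$. Thus $P(R)$ is the largest confidential rate at broadcast rate $R$, and our question is whether $P=\oP$. We state the following results.

\begin{theorem}\label{thm:inequality}
Let $\cJ$ be isometric. For all $R\in[0,R_{\max}]$,
\begin{equation}\label{eq:main}
Q(R)\le P(R)\le\oP(R)\qquad\text{and}\qquad 3\oP(R)\le Q(R)+P(R)+\log d-R .
\end{equation}
If every $\cN_s$ is degradable, then $Q=P=\oP$ and $P(0)=\max_\rho\inf_sI_c(\rho,\cN_s)$.
\end{theorem}
In particular $P(R)\ge\frac12\big(3\oP(R)+R-\log d\big)$. The last assertion of the theorem is the compound version of a result of Smith \cite{Smith}. It needs no ordering between outputs that belong to different states.

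\begin{theorem}\label{thm:sharp}
Let $\cJ$ range over the isometric sets of all dimensions, and let $R$ range over $[0,R_{\max}]$. The closure of the set of quadruples $\frac1{\log d}\big(R,Q(R),P(R),\oP(R)\big)$ is the simplex
\[
\big\{(x,q,p,\bar p):\ x\ge0,\quad 0\le q\le p\le\bar p,\quad 3\bar p\le q+p+1-x\big\}.
\]
The closure is the same if only sets with $|S|=2$ are admitted. Moreover, for each $\epsilon>0$ there are isometric sets with $|S|=2$ and arbitrarily large $d$ such that $P(0)\le\epsilon$ and $\oP(0)\ge(\frac13-\epsilon)\log d$.
\end{theorem}

\begin{remark}
Without the isometric assumption, the proof of Theorem \ref{thm:inequality} still gives $2\oP(R)\le P(R)+\log d-R$, and equality can occur. Let the channel measure its input to obtain $(x_1,x_2)\in[k]^2$. In state $1$, Bob gets $x_1$ and Eve gets nothing. In state $2$, Bob gets $(x_1,x_2)$ and Eve gets $x_1$. Then $P(0)=0$ and $\oP(0)=\frac12\log d$. At negligible capacity, the isometric assumption thus lowers the largest possible value of $\oP(0)/\log d$ from $\frac12$ to $\frac13$.
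\end{remark}

\begin{theorem}\label{thm:zero}
Let $\nu\ge8$ be a power of two. There is an isometric set $\{\cN_1,\cN_2\}$ with $\log d=4\nu+2\log\nu+8$ and the following properties.
\begin{enumerate}
\item A one-letter ensemble with constant $U$ has $I(Y;B,\omega_s)-I(Y;E,\omega_s)\ge\nu-5$ for $s=1,2$.
\item For every $n$, each $(n,M_0,M_c)$ code with $M_c\ge2$ for which Bob's average error in state $1$ is $e\le\frac18$ satisfies
\[
I(M_c;E^n|M_0)\ge\frac{(1-8e)^2}{2\ln2}\qquad\text{in state }2.
\]
\end{enumerate}
Hence $P$ vanishes identically, while $\oP(0)\ge(\frac14-o(1))\log d$ as $\nu\to\infty$.
\end{theorem}

\section{Coding for isometric broadcast channels}\label{sec:coding}
In this section $\cJ$ is isometric and we prove Theorem \ref{thm:inequality}. The main step is the following statement.

\begin{lemma}\label{lem:coherent}
It holds that $C^Q[\cJ]\subset C^P[\cJ]$.
\end{lemma}

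Without a common message, this is the private counterpart of the quantum coding theorems in \cite{BBN,BJS2}. We give a direct proof for both scenarios, using superpositions with random phases as in \cite{Lloyd,HLW}. We first bound their entanglement.

\begin{lemma}\label{lem:phases}
Let $\sigma=\sum_xp(x)\proj{e_x}$ be a state on $\cK_1\otimes\cK_2$, with orthonormal vectors $e_x$ and marginals $\sigma_1,\sigma_2$. Suppose that $h\ge0$ and that projections $\Pi_j$ satisfy $\Pi_j\sigma_j\Pi_j\le2^{-h}\one$ and $\tr\sigma_j\Pi_j\ge1-\kappa$ for $j=1,2$. Let $\psi=\sum_x\theta_x\sqrt{p(x)}\,e_x$, with independent $\theta_x$ uniform on $\{\pm1,\pm i\}$. Then the first marginal $\psi_1$ of $\psi$ satisfies
\[
\E\,S(\psi_1)\ge(1-2\kappa)h-2 .
\]
\end{lemma}

\begin{proof}
Put $\phi=(\Pi_1\otimes\Pi_2)\psi$, $w=\|\phi\|^2$ and $t=\tr\phi_1^2$. Local measurements do not increase the average entanglement entropy of a pure state. Hence
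\[
S(\psi_1)\ge wS(\phi_1/w)\ge w\log\frac{w^2}{t}\ge w\log\frac wt-1,
\]
where terms with the factor $w=0$ are read as zero. We have $\E w\ge1-2\kappa$.

Let $M_x$ be the coefficient matrix of $\sqrt{p(x)}(\Pi_1\otimes\Pi_2)e_x$. The expectation of $\theta_a\bar\theta_b\theta_{a'}\bar\theta_{b'}$ is one if $\{a,a'\}=\{b,b'\}$ as multisets, and zero otherwise. Therefore
\[
\E t=\tr\Big(\sum_xM_xM_x^*\Big)^2+\tr\Big(\sum_xM_x^*M_x\Big)^2-\sum_x\tr(M_xM_x^*)^2 .
\]
Up to transposition, the two sums in parentheses are the marginals of $(\Pi_1\otimes\Pi_2)\sigma(\Pi_1\otimes\Pi_2)$. Each has trace $\E w$ and norm at most $2^{-h}$, so $\E t\le2^{1-h}\E w$. The log-sum inequality now gives $\E S(\psi_1)\ge(h-1)\E w-1$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coherent}]
After replacing $\cN_s$ by $\cN_s^{\otimes l}$, it suffices to show $(\beta(\fe),\gamma)\in C^P[\cJ]$ for a one-letter ensemble $\fe$ with $\gamma:=f_Q(\fe)>0$. Let $\rho_u=\sum_yp(y|u)\rho_{uy}$. Write $b_s=S(B|U,\omega_s)$ and $c_s=S(E|U,\omega_s)$, so that $b_s\ge c_s+\gamma$.

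Fix $n$ and put $M=\lfloor2^{n\gamma}\rfloor$. For each word $\bu$ of length $n$, choose a spectral decomposition $\rho_\bu:=\bigotimes_i\rho_{u_i}=\sum_{x\in[d^n]}p(x|\bu)\proj{e_{x|\bu}}$. For an array $\theta=(\theta_{yx})$ of independent phases as in Lemma \ref{lem:phases}, set
\[
\psi_{\bu\theta y}:=\sum_x\theta_{yx}\sqrt{p(x|\bu)}\,e_{x|\bu}\qquad(y\in[M]).
\]
These unit vectors define an $n$-letter ensemble $\fe_n$. Its first variable is $U'=(\bu,\theta)$, where $\bu$ is i.i.d.\ according to $p(u)$ and independent of $\theta$. Its second variable $Y'$ is uniform on $[M]$ and independent of $U'$. Averaging the states over $\theta$ returns $\rho_\bu$. Consequently $\beta(\fe_n)\ge n\beta(\fe)$, and in state $s$,
\begin{equation}\label{eq:upperE}
S(B^n|U'Y')=S(E^n|U'Y')\le S(E^n|U')\le nc_s .
\end{equation}
The equality holds because the joint outputs are pure.

In the rest of the proof, the constants in $O(\cdot)$ depend only on the one-letter dimensions. Let $b(\bu)$ and $c(\bu)$ be the entropies of the two marginals of $\cN_s^{\otimes n}(\rho_\bu)$. Both marginals are product states. By Chebyshev's inequality, the eigenvalues of the first that exceed $2^{-b(\bu)+n^{2/3}}$ have total weight $O(n^{-1/3})$, and similarly for the second.

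Apply Lemma \ref{lem:phases} first to $\cN_s^{\otimes n}(\rho_\bu)$, and then to $\cN_s^{\otimes n}(\rho_\bu)\otimes\pi_M$ with the extra factor on Eve's side. In the second case the random vector is $M^{-1/2}\sum_yV_s^{\otimes n}\psi_{\bu\theta y}\otimes\ket y$, where $V_s$ is the isometry of $\cN_s$. Its first marginal is Bob's state given $U'$. We obtain
\begin{align*}
S(E^n|U'Y')&\ge\E_\bu\min\{b(\bu),c(\bu)\}-O(n^{2/3})\ge nc_s-O(n^{2/3}),\\
S(B^n|U')&\ge\E_\bu\min\{b(\bu),c(\bu)+\log M\}-O(n^{2/3})\ge n(c_s+\gamma)-O(n^{2/3}).
\end{align*}
Here we used that $\E|b(\bu)-nb_s|$ and $\E|c(\bu)-nc_s|$ are $O(\sqrt n)$. Together with (\ref{eq:upperE}), this gives $I(Y';E^n|U')\le O(n^{2/3})$ and $I(Y';B^n|U')\ge n\gamma-O(n^{2/3})$, uniformly in $s$. Thus $f_P(\fe_n)\ge n\gamma-O(n^{2/3})$, and we let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inequality}]
Lemma \ref{lem:coherent} gives $Q\le P$, and $f_P\le f_{\oP}$ gives $P\le\oP$. Fix an $l$-letter ensemble, and let $a=S(A^l|U)$ and $a'=S(A^l|UY)$ be the conditional entropies of the input. For all $s$,
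\[
I(Y;B|U,\omega_s)\ge f_{\oP},\qquad I(Y;E|U,\omega_s)\le I(Y;B|U,\omega_s)-f_{\oP}\le a-a'-f_{\oP},
\]
where the last step is data processing. Also $\beta\le I(U;A^l)$. Hence
\begin{equation}\label{eq:first}
f_P\ge2f_{\oP}-a+a'\qquad\text{and}\qquad a\le l\log d-\beta .
\end{equation}
So far the isometric assumption has not been used for this ensemble. Now consider, in each state, the identity
\begin{equation}\label{eq:identity}
I(Y;B|U)-I(Y;E|U)=\big[S(B|U)-S(E|U)\big]-\big[S(B|UY)-S(E|UY)\big].
\end{equation}
By the Araki--Lieb inequality, the last bracket is at least $-S(BE|UY)$, which equals $-a'$ for an isometry. So $f_Q\ge f_{\oP}-a'$. Adding this to (\ref{eq:first}) eliminates $a'$ and yields
\[
3f_{\oP}^+\le f_Q^++f_P^++l\log d-\beta .
\]
Take ensembles whose rectangles contain points converging to $(R,\oP(R))$. Along a subsequence, $f_Q^+/l$ and $f_P^+/l$ converge. Their limits are at most $Q(R)$ and $P(R)$, because the regions are closed. This proves (\ref{eq:main}).

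The coherent information of a degradable channel is concave in the input \cite{YHD} and vanishes on pure inputs, so it is nonnegative. Since tensor powers are again degradable, (\ref{eq:identity}) gives $f_{\oP}\le f_Q$, and the three functions agree. Finally, $I_c(\rho,\cN_s^{\otimes l})\le\sum_iI_c(\rho_i,\cN_s)$ for degradable channels, where the $\rho_i$ are the one-site marginals \cite{DS}. By concavity, $f_Q\le l\inf_sI_c(\bar\rho,\cN_s)$, where $\bar\rho$ is the input marginal averaged over the sites and the ensemble. This proves the formula for $P(0)$.
\end{proof}

\section{Outer bounds for a family of two-state channels}\label{sec:outer}
In this section we prove Theorem \ref{thm:sharp}. The basic example has an input with three parts of equal size: a symbol $x$, a symbol $z$ and a maximally mixed shield. In state $1$, Bob learns essentially only $x$ and Eve learns essentially nothing. In state $2$, Bob learns $(x,z)$ and Eve learns $x$. The work lies in showing that Bob in state $1$ has almost no advantage over Eve in state $2$ for \emph{any} input, including inputs entangled across channel uses.

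\subsection{A controlled random unitary}
Let $k,b,r$ be powers of two with $b\ge2$, and put $m=b^2r$. Let $G$ be the set of $k$-tuples $g=(g_1,\dots,g_k)$ of elements of a finite unitary $2$-design on $\C^m$, for instance the Clifford group modulo phases \cite{DCEL}. Define an isometry on $\cK:=\C^k\otimes\C^m$ by
\begin{equation}\label{eq:V}
V(\ket x\otimes\xi):=|G|^{-1/2}\sum_{g\in G}\ket g\otimes\ket x\otimes g_x\xi\otimes\ket g .
\end{equation}
We split the output space $\C^m$ as $\C^b\otimes\C^{br}$. Bob receives the first copy of $g$, the register of $x$, and $\C^b$. Eve receives $\C^{br}$ and the second copy of $g$.

Write $X=\sum_{x,x'}\ket x\!\bra{x'}\otimes X_{xx'}$ and $\Phi^g_{xx'}(Z):=\tr_{\C^{br}}(g_xZg_{x'}^*)$. Bob's channel, and the measurement channel with which we compare it, are
\[
\cV(X)=\frac1{|G|}\sum_{g,x,x'}\proj g\otimes\ket x\!\bra{x'}\otimes\Phi^g_{xx'}(X_{xx'}),\qquad
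\Delta(X):=\pi_G\otimes\sum_x\tr(X_{xx})\proj x\otimes\pi_b .
\]
Lemma \ref{lem:haar} gives, for all $x,x'$,
\[
b\,\E_g\|\Phi^g_{xx'}(Z)-\delta_{xx'}\tr(Z)\pi_b\|_2^2\le\frac1r\|Z\|_2^2 .
\]
For $x=x'$, the operator inside the norm is traceless. With $d_B=|G|kb$ denoting Bob's dimension, we therefore have
\begin{align}
b\,\E_g\|\Phi^g_{xx'}(Z)\|_2^2&\le\delta_{xx'}|\tr Z|^2+\frac1r\|Z\|_2^2,\label{eq:block}\\
d_B\,\|\cV(X)-\Delta(X)\|_2^2&\le\frac kr\|X\|_2^2 .\label{eq:twonorm}
\end{align}

For the signal states we split the input space $\C^m$ as $\C^{b^2}\otimes\C^r$ and set
\begin{equation}\label{eq:signals}
\rho_{xz}:=\proj x\otimes\proj z\otimes\pi_r\qquad(x\in[k],\ z\in[b^2]).
\end{equation}
On these inputs Bob reads $x$ without error. By Lemma \ref{lem:haar} with the two factors exchanged, Eve's state on $\C^{br}$ has purity at most $2/(br)$ on average over $g$. By Jensen's inequality, the entropy of her whole output is at least $\log(|G|br)-1$, which is one bit below the maximum. So every ensemble of the states (\ref{eq:signals}) sent through $V$ satisfies
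\begin{equation}\label{eq:leak}
I(Y;E)\le1 .
\end{equation}
The next lemma controls all other inputs.

\begin{lemma}\label{lem:relent}
Let $\zeta:=\log(1+k/r)$. For every $l$, every system $F$ and every state $\rho$ on $\cH_F\otimes\cK^{\otimes l}$,
\begin{equation}\label{eq:relent}
D\big((\id_F\otimes\cV^{\otimes l})(\rho)\,\big\|\,\one_F\otimes\Delta^{\otimes l}(\tr_F\rho)\big)\le l\zeta .
\end{equation}
Consequently the output satisfies $-S(F|B^l)\le l\zeta$. Moreover, every ensemble of such inputs with label $Y$ satisfies
\begin{equation}\label{eq:holevo}
I(Y;FB^l)\le I(Y;X^l)+\log\dim\cH_F+l\zeta ,
\end{equation}
where $X^l$ is the outcome of measuring the $l$ input registers $\C^k$ in the standard basis.
\end{lemma}

\begin{proof}
Let $\rho_{\bx\bx'}$ be the blocks of $\rho$ with respect to the registers $\C^k$, and put $p(\bx)=\tr\rho_{\bx\bx}$. Positivity gives $\|\rho_{\bx\bx'}\|_1^2\le p(\bx)p(\bx')$. In particular, we may omit all words with $p(\bx)=0$. By Lemma \ref{lem:renyi}, the left side of (\ref{eq:relent}) is at most $\log\Theta$, where
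\[
\Theta=\sum_{\bx,\bx'}\frac{b^l}{\sqrt{p(\bx)p(\bx')}}\;
\E\Big\|\Big(\id_F\otimes\bigotimes_{i=1}^l\Phi^{g^{(i)}}_{x_ix_i'}\Big)(\rho_{\bx\bx'})\Big\|_2^2
\]
and the $g^{(i)}\in G$ are independent and uniform. Inequality (\ref{eq:block}) compares two positive semidefinite quadratic forms, so it is preserved under tensor products. The expectation above, multiplied by $b^l$, is therefore at most
\[
\sum_{T\subset[l]}r^{-|T|}\Big(\prod_{i\notin T}\delta_{x_ix_i'}\Big)\|\tr_{T^c}\rho_{\bx\bx'}\|_2^2
\le p(\bx)p(\bx')\prod_{i=1}^l\Big(\delta_{x_ix_i'}+\frac1r\Big).
\]
Here $\tr_{T^c}$ removes the factors $\C^m$ outside $T$, and we used $\|\tr_{T^c}Z\|_2\le\|Z\|_1$. The $k\times k$ matrix $(\delta_{xx'}+1/r)$ has norm $1+k/r$, and $\sqrt p$ is a unit vector. Hence $\Theta\le(1+k/r)^l$, which proves (\ref{eq:relent}).

The bound on the conditional entropy follows from $-S(F|B^l)=\min_\sigma D(\omega\|\one_F\otimes\sigma)$, where $\omega$ is the output and $\sigma$ runs over states.

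For (\ref{eq:holevo}), let $\omega_y$ be the output for the input $\rho_y$. Put $\sigma_y=\Delta^{\otimes l}(\tr_F\rho_y)$ and let $\bar\sigma$ be the average of the $\sigma_y$. The operator $\log\sigma_y-\log\bar\sigma$ is a function of $\bx$ alone, and $\omega_y$ and $\sigma_y$ give $\bx$ the same distribution. Therefore
\[
I(Y;FB^l)\le\E_yD(\omega_y\|\pi_F\otimes\bar\sigma)=\E_yD(\omega_y\|\one_F\otimes\sigma_y)+\log\dim\cH_F+\E_yD(\sigma_y\|\bar\sigma).
\]
The last term equals $I(Y;X^l)$, and (\ref{eq:relent}) bounds the first.
\end{proof}

\subsection{The two-state channels}
\begin{proposition}\label{prop:family}
Let $n_0,\dots,n_4,j$ be nonnegative integers with $n_3\ge2$ even, and put $\zeta=\log(1+2^{-j})$. There is an isometric set $\{\cN_1,\cN_2\}$ with
\[
\log d=n_0+n_1+2n_2+3n_3+n_4+j
\]
such that $R_{\max}\ge n_0$ and, for all $R\in[0,n_0]$,
\[
0\le Q(R)-n_1\le\zeta,\qquad -1\le P(R)-(n_1+n_2)\le\zeta,\qquad -1\le\oP(R)-(n_1+n_2+n_3)\le\zeta .
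\]
\end{proposition}

\begin{proof}
Take $k=2^{n_2+n_3}$, $b^2=2^{n_3}$ and $r=2^jk$. Split $x=(\hat x,\check x)$ into $n_2$ and $n_3$ bits. The input consists of $\cK$ and three registers $A_0,A_1,A_4$ of $n_0,n_1,n_4$ qubits. This gives the stated dimension. The channels act as follows.
\begin{itemize}
\item In both states, $A_0$ is copied to Bob and Eve by $\ket w\mapsto\ket w\ket w$, the register $A_1$ goes to Bob, and $A_4$ goes to Eve.
\item In state $1$, the isometry (\ref{eq:V}) acts on $\cK$.
\item In state $2$, the space $\cK$ goes to Bob, and $\check x$ is copied to Eve in the standard basis.
\end{itemize}
We embed the outputs of the two states in common spaces.

For the lower bounds, let $U$ be a uniform basis label on $A_0$ and fix a pure state on $A_4$. All three ensembles below then have $\beta=n_0$.
\begin{itemize}
\item The maximally mixed state on $A_1$ with a pure state on $\cK$ gives $f_Q=n_1$.
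\item Let $Y$ consist of a uniform basis label on $A_1$ and a uniform $\hat x$, and use (\ref{eq:signals}) with $\check x$ and $z$ fixed. Bob reads $Y$ in both states. Eve learns at most one bit in state $1$ by (\ref{eq:leak}), and nothing in state $2$. So $f_P\ge n_1+n_2-1$.
\item Let $Y$ also contain uniform $\check x$ and $z$. The private information is at least $n_1+n_2+n_3-1$ in state $1$. It equals $(n_1+n_2+2n_3)-n_3$ in state $2$. So $f_{\oP}\ge n_1+n_2+n_3-1$.
\end{itemize}

For the upper bounds, take any $l$-letter ensemble. In both states, each receiver's marginal contains the classical outcome $W$ of measuring $A_0^l$. Let $B_s,E_s$ denote the remaining outputs in state $s$. Conditioning on $(U,W)$ leaves an ensemble on the other input registers, and this ensemble does not depend on $s$. Applying (\ref{eq:holevo}) with $F=A_1^l$ gives
\[
I(Y;B_1|UW)\le I(Y;X^l|UW)+l(n_1+\zeta)\le I(Y;\check X^l|UW)+l(n_1+n_2+\zeta).
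\]
By the chain rule, the term $I(Y;W|U)$ cancels between Bob and Eve. Since $E_2$ contains $\check X^l$, we obtain
\begin{align*}
f_P&\le I(Y;B_1|UW)-I(Y;E_2|UW)\le l(n_1+n_2+\zeta),\\
f_{\oP}&\le I(Y;B_1|UW)-I(Y;E_1|UW)\le l(n_1+n_2+n_3+\zeta).
\end{align*}
Similarly $f_Q\le S(B_1|UW)-S(E_1|UW)$. For fixed $(u,w)$, let $A'$ purify the input and write $B_1=A_1^lB^l$, where $B^l$ is the output of $\cV^{\otimes l}$. Lemma \ref{lem:relent} with $F=A'A_1^l$ gives
\[
S(B_1)-S(E_1)=S(A_1^lB^l)-S(A'A_1^lB^l)\le ln_1-S(A'A_1^l|B^l)\le l(n_1+\zeta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By Theorem \ref{thm:inequality}, all quadruples lie in the simplex. Conversely, for a point $(x,q,p,\bar p)$ of the simplex, the numbers
\[
t_0=x,\quad t_1=q,\quad t_2=p-q,\quad t_3=\bar p-p,\quad t_4=1-x+q+p-3\bar p
\]
are nonnegative and satisfy $t_0+t_1+2t_2+3t_3+t_4=1$. Apply Proposition \ref{prop:family} with $j=0$, $n_i=Nt_i+O(1)$ and $R=n_0$. As $N\to\infty$, the normalized quadruple converges to the given point. For the last assertion, take $n_0=n_1=n_2=n_4=0$, fix $j$ with $\log(1+2^{-j})\le\epsilon$, and let $n_3\to\infty$.
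\end{proof}

\section{Compound channels with zero confidential capacity}\label{sec:zero}
We now add a little depolarizing noise to Bob's channel in state $1$, and give Eve the whole input with small probability in state $2$. The key ingredient is the following lemma.

\begin{lemma}\label{lem:comparison}
Let $\Pi_1,\dots,\Pi_k$ be orthogonal projections with sum $\one_A$. Let $\Pi_1',\dots,\Pi_k'$ be orthogonal projections of equal rank with sum $\one_B$, and put $\Delta(X)=\sum_x\tr(\Pi_xX)\Pi_x'/\tr\Pi_x'$. Let $0<\eta<1$, and let $\cV$ be a channel with
\[
\dim\cH_B\cdot\|\cV(X)-\Delta(X)\|_2^2\le\frac{\eta^2}{256k}\|X\|_2^2\qquad(X\in\cL(\cH_A)).
\]
Define the channels
\[
\cB(X):=(1-\eta)\cV(X)+\eta\tr(X)\pi_B,\qquad
\cE(X):=(1-\eta)\sum_x\tr(\Pi_xX)\proj x\ \oplus\ \eta X .
\]
There is a unital linear map $\Lambda:\cL(\cH_B)\to\cL(\C^k\oplus\cH_A)$ that preserves adjoints and satisfies
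\begin{equation}\label{eq:comparison}
(\cE^\dagger)^{\otimes n}\big(\Lambda^{\otimes n}(O)^*\Lambda^{\otimes n}(O)\big)\le(\cB^\dagger)^{\otimes n}(O^*O)
\end{equation}
for all $n$ and all $O\in\cL(\cH_B^{\otimes n})$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:comparison}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
Use the isometry (\ref{eq:V}) with
\[
k=b^2=2^\nu,\qquad\eta=1/\nu,\qquad r=256k^2/\eta^2,
\]
and let $\cH_A=\cK$. Then $d=k^2r$ has the stated value. Let $\Pi_x$ and $\Pi_x'$ project on the value $x$ at the input and at Bob's output. By (\ref{eq:twonorm}), Lemma \ref{lem:comparison} applies. Let $\cN_1$ be a Stinespring dilation of $\cB$. Let $\cN_2$ be given by the isometry
\[
\xi\mapsto\sqrt{1-\eta}\sum_x\Pi_x\xi\otimes\ket x+\sqrt\eta\,\ket\perp\otimes\xi
\ \in\ (\cH_A\oplus\C\ket\perp)\otimes(\C^k\oplus\cH_A),
\]
whose marginal for Eve is $\cE$. Again we embed the outputs in common spaces.

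For the first claim, take the uniform ensemble of the states (\ref{eq:signals}), with $Y=(x,z)$. In state $2$ we have $I(Y;B)=2\nu(1-\eta)$ and $I(Y;E)=\nu(1-\eta)+2\nu\eta$. The difference is $\nu-3$.

By (\ref{eq:identity}), the private information in state $1$ is $-S(A'|B)$ for the average input, plus the mean of $S(A'|B)$ over the signal states. Lemma \ref{lem:mixing} bounds it below by the corresponding mixture for the two components of $\cB$, minus one. The private information is at least $\nu-1$ for $\cV$, by (\ref{eq:leak}). It equals $-2\nu$ for the constant channel. So in state $1$ it is at least
\[
(1-\eta)(\nu-1)-2\nu\eta-1\ge\nu-5 .
\]

For the second claim we pass from second moments to error probabilities, as in \cite{Hir}. Let $\rho,\rho'$ be inputs for $n$ uses, and let $0\le O\le\one$ be a test on Bob's output. Put $L=\Lambda^{\otimes n}(O)$, and let $T$ be the spectral projection of $L$ for $[\frac12,\infty)$. Then $T\le4L^2$ and $\one-T\le4(\one-L)^2$. Applying (\ref{eq:comparison}) to $O$ and to $\one-O$ gives
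\begin{equation}\label{eq:errors}
\tr\cE^{\otimes n}(\rho)T+\tr\cE^{\otimes n}(\rho')(\one-T)
\le4\big[\tr\cB^{\otimes n}(\rho)O+\tr\cB^{\otimes n}(\rho')(\one-O)\big].
\end{equation}

Given a code, choose $m_0$ and an ordered pair $m\ne m'$ of confidential messages uniformly at random. Take $\rho=\rho_{m_0m}$ and $\rho'=\rho_{m_0m'}$, and let $O$ be Bob's decoding operator for $(m_0,m')$. The right side of (\ref{eq:errors}) has mean at most $8e$. Write $\sigma_{m_0m}=\cE^{\otimes n}(\rho_{m_0m})$ and let $\sigma_{m_0}$ be its average over $m$. The left side of (\ref{eq:errors}) is at least $1-\frac12\|\sigma_{m_0m}-\sigma_{m_0m'}\|_1$. Hence
\[
1-8e\le\tfrac12\E\|\sigma_{m_0m}-\sigma_{m_0m'}\|_1\le\E\|\sigma_{m_0m}-\sigma_{m_0}\|_1\le\sqrt{2\ln2\cdot I(M_c;E^n|M_0)},
\]
by the triangle, Pinsker and Jensen inequalities. This is the second claim. No positive confidential rate is therefore achievable, and $P=0$ by Theorem \ref{thm:known}.
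\end{proof}

\section{Concluding remarks and future work}
For isometric channels, worst-case coherent information is always achievable as a confidential rate, while worst-case private information need not be. The proof of (\ref{eq:main}) explains the constant $\frac13$. To have private information $t$ in both states at negligible capacity, the input must carry about $2t$ bits of classical information. The signal states must also have entropy at least about $t$, since otherwise the coherent information would be positive.

The lost rate can be partly recovered with a channel that is useless by itself. Smith and Yard \cite{SY} associate to an ensemble an input state for $\cN$ together with a $50\%$ erasure channel of sufficiently large dimension. This state depends only on the ensemble, and its coherent information is $\frac12[I(Y;B)-I(Y;E)]$. By Lemma \ref{lem:coherent}, adjoining this erasure channel raises the confidential capacity in Theorem \ref{thm:zero} from $0$ to at least $(\nu-5)/2$.

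One question is left open. By Theorems \ref{thm:inequality} and \ref{thm:zero}, the supremum of $\oP(0)/\log d$ over isometric sets with $P(0)$ \emph{exactly} zero lies in $[\frac14,\frac13]$. We have not determined it. The loss comes from the factor $k$ in the hypothesis of Lemma \ref{lem:comparison}, which forces a shield of dimension about $k^2$. If this factor could be replaced by $k^{o(1)}$, the same construction would give $\frac13$.

\appendix
\numberwithin{equation}{section}
\section{Auxiliary results}
\begin{lemma}\label{lem:haar}
Let $U,U'$ be independent and uniform on a unitary $2$-design on $\C^{d_1}\otimes\C^{d_2}$, where $d_1d_2\ge2$. For every operator $Z$,
\[
\E\|\tr_2(UZU'^*)\|_2^2=\frac{\|Z\|_2^2}{d_2},\qquad
\E\|\tr_2(UZU^*)-\tr(Z)\pi_{d_1}\|_2^2\le\frac{\|Z\|_2^2}{d_2}.
\]
\end{lemma}
\begin{proof}
Both expectations equal the Haar averages. Put $m=d_1d_2$. For any $X$, the number $\|\tr_2X\|_2^2$ is $d_2$ times the squared norm of the projection of $X$ on the subspace $\cL(\C^{d_1})\otimes\one$. The action $Z\mapsto UZU'^*$ is irreducible, so by Schur's lemma this projection retains the fraction $d_1^2/m^2$ of the squared norm on average. Conjugation is irreducible on the traceless operators, and there the fraction is $(d_1^2-1)/(m^2-1)\le d_1^2/m^2$. We apply the latter to $Z-\tr(Z)\pi_m$, whose norm is at most $\|Z\|_2$.
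\end{proof}

\begin{lemma}[Monotonicity of the sandwiched R\'enyi divergence in its order \cite{MDSFT}]\label{lem:renyi}
If $\omega$ is a state supported on the support of $\sigma\ge0$, then $D(\omega\|\sigma)\le\log\|\sigma^{-1/4}\omega\sigma^{-1/4}\|_2^2$.
\end{lemma}

\begin{lemma}\label{lem:mixing}
Let $\omega=(1-\eta)\omega_0+\eta\omega_1$ be a mixture of bipartite states. Then
\[
0\le S(A|B,\omega)-(1-\eta)S(A|B,\omega_0)-\eta S(A|B,\omega_1)\le1 .
\]
\end{lemma}
\begin{proof}
The middle expression is $I(A;J|B)$, where the classical bit $J$ labels the component.
\end{proof}

\section{Comparison of second moments at all block lengths}\label{app:comparison}
In this appendix we prove Lemma \ref{lem:comparison}. We use the second moment operators of \cite{ZW1}. Between Bob's and Eve's we insert an operator of the kind considered in \cite{Wu}.

A \emph{form} is a map $K:\cL(\cH_B)\times\cL(\cH_B)\to\cL(\cH_A)$ that is antilinear in the first argument, linear in the second, and satisfies $K(O,O')^*=K(O',O)$. We identify it with the Hermitian operator on $\cL(\cH_B)\otimes\cH_A$ defined by
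\[
\langle O\otimes v,K(O'\otimes v')\rangle=\langle v,K(O,O')v'\rangle .
\]
The symbol $\ge$ refers to the usual order of these operators. Fix a basis of $\cH_A$ and put $K^\Gamma(O,O'):=K(O,O')^{\mathsf T}$. We write $K\succeq K'$ if $K^\Gamma\ge K'^\Gamma$.

\begin{lemma}\label{lem:chain}
Suppose that $0\le K_0\le K_B$ and $K_0\succeq\pm K_E$. Then $K_E^{\otimes n}(O,O)\le K_B^{\otimes n}(O,O)$ for all $n$ and all $O\in\cL(\cH_B^{\otimes n})$.
\end{lemma}
\begin{proof}
If Hermitian operators satisfy $X\ge\pm Y$ and $X'\ge\pm Y'$, then
\[
X\otimes X'\pm Y\otimes Y'=\tfrac12\big[(X+Y)\otimes(X'\pm Y')+(X-Y)\otimes(X'\mp Y')\big]\ge0 .
\]
By induction, $K_B^{\otimes n}\ge K_0^{\otimes n}$ and $(K_0^\Gamma)^{\otimes n}\ge(K_E^\Gamma)^{\otimes n}$. For $v\in\cH_A^{\otimes n}$, evaluate the first inequality on $O\otimes v$ and the second on $O\otimes\bar v$. Since $\langle\bar v,X^{\mathsf T}\bar v\rangle=\langle v,Xv\rangle$, we obtain
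\[
\langle v,K_E^{\otimes n}(O,O)v\rangle\le\langle v,K_0^{\otimes n}(O,O)v\rangle\le\langle v,K_B^{\otimes n}(O,O)v\rangle .\qedhere
\]
\end{proof}

A linear map $\Phi:\cL(\cH_B)\to\cL(\cH_A)$ defines three forms:
\begin{gather*}
K[\Phi](O,O'):=\Phi(O)^*\Phi(O'),\qquad
\widetilde K[\Phi](O,O'):=\Phi(O')\Phi(O)^*,\\
H[\Phi](O,O'):=\tr\big(\Phi(O)^*\Phi(O')\big)\one .
\end{gather*}
A linear functional $g$ is treated as the map $g(\cdot)\one$.

\begin{lemma}\label{lem:forms}
It holds that
\[
K[\Phi]\ge0,\qquad\widetilde K[\Phi]\succeq0,\qquad\pm\widetilde K[\Phi]\le H[\Phi],\qquad\pm K[\Phi]\preceq H[\Phi].
\]
\end{lemma}
\begin{proof}
Let $\psi=\sum_iO_i\otimes v_i$. Then $\langle\psi,K[\Phi]\psi\rangle=\|\sum_i\Phi(O_i)v_i\|^2$, which gives the first claim. With $\xi_{abc}=\sum_i\Phi(O_i)_{ab}(v_i)_c$ we have
\[
\langle\psi,\widetilde K[\Phi]\psi\rangle=\sum_{a,b,c}\xi_{abc}\overline{\xi_{cba}},\qquad
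\langle\psi,H[\Phi]\psi\rangle=\sum_{a,b,c}|\xi_{abc}|^2 .
\]
The third claim follows by the Cauchy--Schwarz inequality. For $\Psi(O)=\Phi(O)^{\mathsf T}$ we have $\widetilde K[\Phi]^\Gamma=K[\Psi]$, $K[\Phi]^\Gamma=\widetilde K[\Psi]$ and $H[\Phi]^\Gamma=H[\Psi]$. This gives the other two claims.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comparison}]
Put $\epsilon=\eta^2/(256k)$. Let $\tau$ be the normalized trace on $\cL(\cH_B)$, and write $O^\circ=O-\tau(O)\one$. Define the form
\[
N(O,O'):=\tau\big((O^\circ)^*O'^\circ\big)\one .
\]
Any form $\sum_x\kappa_x(O,O')\Pi_x$ with positive semidefinite scalar forms $\kappa_x$ is nonnegative in both orders. We use this without further comment.

\emph{Decomposition of Bob's channel.} Since $\Delta^\dagger(O)=\sum_xk\,\tau(\Pi_x'O)\Pi_x$, we have $\cB^\dagger=f+a$, where
\[
f(O):=\sum_xf_x(O)\Pi_x,\qquad f_x:=\tau+h_x,\qquad h_x(O):=(1-\eta)k\,\tau(\Pi_x'O^\circ),
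\]
and $a:=(1-\eta)(\cV-\Delta)^\dagger$. Both $\cV$ and $\Delta$ preserve the trace, so $a(\one)=0$. A map and its adjoint have the same norm, so the hypothesis gives $\|a(O)\|_2^2\le\epsilon\,\tau((O^\circ)^*O^\circ)$.

The operators $\sqrt k\,\Pi_x'$ are orthonormal with respect to $\tau$. By Bessel's inequality, $\sum_x|h_x(O)|^2\le k\,\tau((O^\circ)^*O^\circ)$. Also $|\tau(O)|^2\le2|f_x(O)|^2+2|h_x(O)|^2$ for every $x$. Thus, in both orders,
\begin{equation}\label{eq:scalar}
H[a]\le\epsilon N,\qquad\sum_xK[h_x]\le kN,\qquad K[\tau]\le2K[f]+2kN,\qquad K[f]\ge0 .
\end{equation}

\emph{The two second moment forms.} Define
\[
\Lambda(O):=\sum_xf_x(O)\proj x\ \oplus\ \Big(f(O)+\frac1\eta a(O)\Big).
\]
This map is unital and preserves adjoints. Put $K_E(O,O'):=\cE^\dagger(\Lambda(O)^*\Lambda(O'))$ and $K_B(O,O'):=\cB^\dagger(O^*O')$. Expanding the definition gives
\begin{equation}\label{eq:KE}
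K_E=(1-\eta)K[f]+\eta K[f+a/\eta]=K[\cB^\dagger]+\Big(\frac1\eta-1\Big)K[a].
\end{equation}
By the Schwarz inequality for the unital completely positive map $\cV^\dagger$, the form $\cV^\dagger(O^*O')$ is at least $K[\cV^\dagger]$. Hence
\begin{align}
K_B&\ge(1-\eta)K[\cV^\dagger]+\eta K[\tau]+\eta N\nonumber\\
&=K[\cB^\dagger]+\eta(1-\eta)K[\cV^\dagger-\tau]+\eta N\ \ge\ K[\cB^\dagger]+\eta N .\label{eq:KB}
\end{align}

\emph{The cross terms.} For a functional $g$ and a map $\Phi$, let
\[
C[g,\Phi](O,O'):=\overline{g(O)}\,\Phi(O')+g(O')\Phi(O)^* .
\]
Then
\[
K[\cB^\dagger]=K[f]+C[\tau,a]+\sum_xC[h_x,\Pi_xa]+K[a].
\]
Put $t:=\eta/(32k)$. By Lemma \ref{lem:forms},
\[
tK[g]+C[g,\Phi]+\frac1t\widetilde K[\Phi]=\widetilde K\big[\sqrt t\,g+\Phi/\sqrt t\,\big]\succeq0 .
\]
Let $Z:=\widetilde K[a]+\sum_x\widetilde K[\Pi_xa]$. Since $\sum_xH[\Pi_xa]=H[a]$, Lemma \ref{lem:forms} and (\ref{eq:scalar}) give
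\begin{equation}\label{eq:Z}
Z\succeq0,\qquad\pm Z\le2\epsilon N,\qquad\pm K[a]\preceq\epsilon N .
\end{equation}
Combining these estimates with (\ref{eq:scalar}) and $t\le\frac12$, we obtain
\begin{equation}\label{eq:lower}
K[\cB^\dagger]\succeq(1-2t)K[f]-(3tk+\epsilon)N-\frac1tZ\succeq-(3tk+\epsilon)N-\frac1tZ .
\end{equation}

\emph{The intermediate form.} Set
\[
K_0:=K[\cB^\dagger]+\frac2tZ+\frac\eta2N .
\]
Since $4\epsilon/t=\eta/2$, inequalities (\ref{eq:Z}) and (\ref{eq:KB}) give
\[
0\le K[\cB^\dagger]\le K_0\le K[\cB^\dagger]+\eta N\le K_B .
\]
In the other order, (\ref{eq:KE}), (\ref{eq:Z}) and (\ref{eq:lower}) give
\[
K_0-K_E\succeq\Big(\frac\eta2-\frac\epsilon\eta\Big)N,\qquad
K_0+K_E\succeq\Big(\frac\eta2-6tk-2\epsilon-\frac\epsilon\eta\Big)N .
\]
Both coefficients are positive, because $6tk=3\eta/16$ and $2\epsilon+\epsilon/\eta\le3\eta/256$. Lemma \ref{lem:chain} now applies, and its conclusion is (\ref{eq:comparison}).
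\end{proof}

\end{document}
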